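# Outliers need not bias the proportionality constants of functional populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several populations of functional data have proportional covariance operators, the proportionality constants can be estimated by ratios of robust principal values. A fraction $\epsilon$ of outliers can bias these ratios by an amount of order $\epsilon$, as it can bias any estimator in a fixed dimension. We show that for functional data this bias is avoidable. For Gaussian populations with unknown means and an unknown covariance operator of infinite rank, the minimax error from $N$ curves has exact order $1/N+\epsilon/\sqrt N$, for $\epsilon$ bounded away from $1/2$. This holds even if the outliers are chosen after the data have been seen. With independent outliers, a polynomial-time estimator attains the rate and needs only independent scores with bounded kurtosis. For elliptical populations with a given radial law, we find the minimax asymptotic bias exactly.

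**Key Words:** Functional proportional model; Maximum bias; Minimax rate; Outliers; Robust estimation

**AMS Subject Classification:** 62G35, 62H25, 62C20

## 1 Introduction

Proportionality is the simplest way in which the covariance matrices of $k$ populations can differ. Gaussian likelihood estimators of the proportionality constants were studied by Flury (1986), and robust ones by Boente and Orellana (2004). In a fixed dimension, a good robust estimator computed from $N$ observations with a fraction $\epsilon$ of outliers has an error of order $N^{-1/2}+\epsilon$. The second term cannot be removed, because nearby models have overlapping contamination neighbourhoods (Huber, 1964).

For observations in a separable Hilbert space $\mathcal H$, the functional common principal components (FCPC) model states that the covariance operators are $\boldsymbol\Gamma_i=\sum_j\lambda_{i,j}\,\phi_j\otimes\phi_j$. The proportional model is the case $\boldsymbol\Gamma_i=\rho_i\boldsymbol\Gamma$, with $\rho_1=1$. Boente *et al.* (2010) give root-$N$ estimators of the $\rho_i$, which are not robust. Bali and Boente (2017) define robust projection-pursuit estimators $\widehat\phi_j$ and $\widehat\lambda_{i,j}$, and simulate them on contaminated proportional populations. Their method suggests estimating $\rho_i$ by $\widehat\lambda_{i,1}/\widehat\lambda_{1,1}$.

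We ask how much bias outliers must cause in an estimator of $\rho_i$. If $\boldsymbol\Gamma$ has infinite rank, Gaussian laws with different $\rho_i$ are mutually singular, so Huber's obstruction disappears. Exploiting this singularity seems to require the small eigenvalues of $\boldsymbol\Gamma$, whereas under contamination not even the largest can be estimated consistently. Nevertheless, we prove that the optimal error for $\log\rho_i$ is of order
$$\frac1N+\frac{\epsilon}{\sqrt N}.\tag{1}$$
Thus the constants can be estimated at the root-$N$ rate when 49% of every sample has been replaced by an adversary.

The closest earlier results concern high-dimensional covariance estimation. For uncontaminated Gaussian data, the rate $1/N$ follows by applying the log-determinant estimator of Cai *et al.* (2015) to $p\asymp N$ coordinates, and we do not claim it as new. Under contamination, the operator norm bounds of Chen *et al.* (2018) and Abdalla and Zhivotovskiy (2026) give at best $N^{-1/2}+\epsilon$. Diakonikolas *et al.* (2019) estimate a Gaussian covariance matrix with relative Frobenius error $p/\sqrt N+\epsilon$, up to logarithms. Taking determinants turns this into $\sqrt{p/N}+\epsilon/\sqrt p$ for $\log\rho_i$, which is $N^{-1/4}$ for fixed $\epsilon$ and the best $p$. This is the best bound that we could extract from the literature. Our estimators replace $\sqrt{p/N}$ by $1/\sqrt{pN}$, lose no logarithms, and allow $p\asymp N$.

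Section 2 gives the model and the bias of the projection-pursuit ratio. Two estimators are defined in Section 3, and their rates are stated in Section 4. Section 5 contains matching lower bounds, Section 6 treats elliptical populations, and Section 7 discusses limitations. Auxiliary results are in Appendix A and the proofs are in Appendix B.

## 2 Preliminaries

### 2.1 The proportional model: notation and definitions

Let $\mathcal H$ be infinite-dimensional. The clean observations are
$$X_{i,j}=\mu_i+\rho_i^{1/2}\,Y_{i,j},\qquad 1\le j\le n_i,\quad 1\le i\le k,\tag{2}$$
where the $Y_{i,j}$ are independent copies of a random element $Y$. Except in Section 6, $Y$ has mean zero and covariance operator $\boldsymbol\Gamma$. The $\mu_i$ and $\boldsymbol\Gamma$ are unknown. We write $N=\sum_i n_i$ and estimate $\theta_i=\log\rho_i$ for a given $i\ge2$. The total variation and Prohorov distances are $d_{\rm TV}$ and $d_{\rm PR}$, and KL is the Kullback–Leibler divergence.

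**Definition 2.1.**

- Under *gross-error contamination*, each $X_{i,j}$ is independently replaced, with probability $\epsilon$, by an independent draw from an arbitrary law $Q_i$.
- Under *replacement contamination*, an adversary who knows the parameters and all the clean data replaces at most $\epsilon n_i$ observations of the $i$-th sample, for each $i$.

### 2.2 The bias of ratios of principal values

**Proposition 2.1.** *Suppose that an estimator is consistent for $\lambda_{i,1}/\lambda_{1,1}$ under every Gaussian FCPC model with strictly decreasing eigenvalues. At every such model that is proportional, there is a gross-error contamination under which the estimator converges to $\rho_i/(1-\epsilon)^2$.*

This applies to $\widehat\lambda_{i,1}/\widehat\lambda_{1,1}$ for all the scales, score functions and penalties covered by the consistency theorems of Bali and Boente (2017). At $\epsilon=0.2$, the limit is 56% too large.

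## 3 The estimators

Choose $e_1,\dots,e_p\in\mathcal H$ independently of the data. Let $\mathbf x_{i,j}\in\mathbb R^p$ collect the inner products of the observed, possibly contaminated, curve with $e_1,\dots,e_p$. For a set $S$ of observations from one sample, let
$$\mathbf W(S)=\sum_{j\in S}(\mathbf x_j-\bar{\mathbf x}_S)(\mathbf x_j-\bar{\mathbf x}_S)^{\rm T}.$$
Fix a trimming level $0<\beta<1/2$. An estimator is set to zero whenever its formula is undefined.

### 3.1 Repeated trimmed distances

The trimmed mean of a distribution function $F$ is
$$T(F)=\frac1{1-2\beta}\int_\beta^{1-\beta}F^{-1}(u)\,du .$$
We write $T_j\,a_j$ for the trimmed mean of a finite list $(a_j)$.

Let $p\le n_1/4$, and set aside the first $2p$ observations of the first sample as a training set $S_0$. Put $\mathbf A=\mathbf W(S_0)^{-1}$, or $\mathbf A=\mathbf I$ if the inverse does not exist. From the remaining observations, compute
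$$s_i^2=T_j\,T_l\;(\mathbf x_{i,j}-\mathbf x_{i,l})^{\rm T}\mathbf A\,(\mathbf x_{i,j}-\mathbf x_{i,l}),\qquad \widehat\theta_i=\log\frac{s_i^2}{s_1^2}.\tag{3}$$
This takes $O(N^3)$ operations. The repeated trimming is modelled on the scale $S_n$ of Rousseeuw and Croux (1993). The matrix $\mathbf A$ comes from the classical scatter matrix, outliers included.

### 3.2 Trimmed max–min determinants

For a sample $x=(\mathbf x_1,\dots,\mathbf x_n)$, let $m_0=\lceil\beta n\rceil$ and $h=\lfloor(1-2\beta)n/2\rfloor$. For $|S|=h$, put $\Delta(S)=p^{-1}\log\det\mathbf W(S)\in[-\infty,\infty)$. Define
$$V_j(x)=\max_{|J|=j}\ \min_{S\subset J,\ |S|=h}\Delta(S),\qquad L(x)=\frac1M\sum_{j=h+m_0}^{n-m_0}V_j(x),$$
where $M=n-2m_0-h+1$ is the number of terms. Let $a_{n,p}$ be a median of $L$ for samples from $N(\mathbf 0,\mathbf I_p)$. With $x_i$ denoting the $i$-th sample, the estimator is
$$\widetilde\theta_i=\{L(x_i)-a_{n_i,p}\}-\{L(x_1)-a_{n_1,p}\}.\tag{4}$$

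The inner minimum is the minimum covariance determinant criterion of Rousseeuw (1985). The $V_j$ play the role of order statistics: for a function $\Delta$ of single observations, $V_j$ would be its $j$-th largest value. Stability over all large subsets is the resilience idea of Steinhardt *et al.* (2018). Interlacing sequences similar to $(V_j)$ are used in differential privacy (Asi and Duchi, 2020; Fang *et al.*, 2022).

## 4 Rates of convergence

We use the following assumptions.

**C0.** $n_i\ge\tau N$ for all $i$, where $\tau>0$.

**C1.** The matrix $\boldsymbol\Sigma=(\langle e_a,\boldsymbol\Gamma e_b\rangle)_{a,b\le p}$ is nonsingular.

**C2.** The vector $\mathbf y=\boldsymbol\Sigma^{-1/2}(\langle Y,e_a\rangle)_{a\le p}$ satisfies $\operatorname{var}(\mathbf y^{\rm T}\mathbf B\mathbf y)\le K\operatorname{tr}\mathbf B^2$ for all symmetric $\mathbf B$, where $K\ge2$.

**Remark 4.1.** If $\boldsymbol\Gamma$ is injective, **C1** holds for any linearly independent $e_a$. If $\operatorname{rank}\boldsymbol\Gamma\ge p$, it holds almost surely when the $e_a$ are independent Gaussian elements with injective covariance, since such a law gives no mass to a proper closed subspace.

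Suppose that the standardized Karhunen–Loève scores $\xi_j$ of $Y$ are independent, with $\mathbb E\xi_j^4\le K+1$. Then $\mathbf y=\mathbf U\xi$ with $\mathbf U\mathbf U^*=\mathbf I_p$, and expanding the variance gives **C2**. Gaussian processes have $K=2$. No condition is placed on the decay or spacing of the eigenvalues.

The first lemma explains why $\mathbf A$ need not be robust. Each outlier can spoil only one dimension, and the training set contains fewer outliers than there are dimensions.

**Lemma 4.1.** *Assume **C1**, **C2** and gross-error contamination with $\epsilon\le\epsilon_0<\beta$. Let $\mathbf B=\boldsymbol\Sigma^{1/2}\mathbf A\boldsymbol\Sigma^{1/2}$. For each $\delta>0$ there are $C$ and $p_0$, depending only on $\delta,\epsilon_0,\beta,K$, such that for $p\ge p_0$,*
$$\mathbb P\left(\frac{\operatorname{tr}\mathbf B^2}{(\operatorname{tr}\mathbf B)^2}>\frac Cp\right)\le\delta .$$

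**Theorem 4.1.** *Assume **C0** to **C2** and gross-error contamination with $\epsilon\le\epsilon_0<\beta$. For each $\delta>0$ there are $C$ and $p_0$, depending only on $\delta,\epsilon_0,\beta,\tau,K$, such that for $p_0\le p\le n_1/4$,*
$$\mathbb P\left(|\widehat\theta_i-\theta_i|>\frac C{\sqrt p}\Big(\frac1{\sqrt N}+\epsilon\Big)\right)\le\delta .$$

Taking $p=\lfloor n_1/4\rfloor$ gives (1), without knowledge of $\epsilon$ or of the law of $Y$.

Under replacement contamination, the training set need not be independent of the other observations. The second estimator relies instead on a deterministic inequality. Write $\operatorname{osc}(x)=\max_S\Delta(S)-\min_S\Delta(S)$.

**Lemma 4.2.** *Suppose that all $\Delta(S)$ are finite for $x$, and that $x'$ differs from $x$ in at most $d\le m_0$ positions. Then $|L(x')-L(x)|\le d\operatorname{osc}(x)/M$.*

**Theorem 4.2.** *Let $Y$ be Gaussian, assume **C0** and **C1**, and let $1\le p\le(1-2\beta)\tau N/5$. There are $C$ and $N_0$, depending only on $\beta$ and $\tau$, with the following property. If $N\ge N_0$ and $0<u\le\beta^2\tau N$, then with probability at least $1-12e^{-u}$,*
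$$|\widetilde\theta_i-\theta_i|\le\frac C{\sqrt p}\Big(\sqrt{\frac uN}+\epsilon\Big)$$
*simultaneously for all $\epsilon\le\beta$ and all replacement contaminations of level $\epsilon$.*

**Remark 4.2.** Gross errors affect a fraction $\epsilon+O_{\mathbb P}(N^{-1/2})$ of each sample. Hence Theorem 4.2 gives the same rate for them when $\epsilon\le\epsilon_0<\beta$.

The proof also gives a one-sample result. From $n$ contaminated observations of $N(\boldsymbol\mu,\boldsymbol\Sigma)$ with $p\le h/2$, the statistic $p(L-a_{n,p})$ estimates $\log\det\boldsymbol\Sigma$ with error $O_{\mathbb P}(\sqrt{p/n}+\epsilon\sqrt p)$. This extends the rate of Cai *et al.* (2015) to contaminated data.

## 5 Optimality

In this section the populations are Gaussian with mean zero, $0\le\epsilon<1/2$, and estimators may be randomized.

**Theorem 5.1.** *Let $r\in\{1,2,\dots,\infty\}$. Under either type of contamination, every estimator $\theta^*$ satisfies*
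$$\sup\ \mathbb P\left(|\theta^*-\theta_i|\ge\frac{N^{-1/2}+\epsilon}{16\sqrt{\min(r,N)}}\right)\ge\frac14 .$$
*The supremum is over the proportionality constants, the operators $\boldsymbol\Gamma$ of rank $r$, and the contaminations of level $\epsilon$.*

Together with Theorem 4.2, this identifies the minimax rate as $(N^{-1/2}+\epsilon)/\sqrt{\min(r,N)}$ for every rank, under **C0** and for $\epsilon$ bounded away from $1/2$.

The operators used in this proof have very rapidly decreasing eigenvalues. Under replacement contamination, (1) is also optimal near familiar processes.

**Theorem 5.2.** *Let $\boldsymbol\Gamma_0$ have eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ with*
$$\sum_{j>p}\lambda_j^{2/3}\le C_0\,p\,\lambda_p^{2/3}\quad\text{for all }p.\tag{5}$$
*Given $0<\eta<1$, restrict $\boldsymbol\Gamma$ to the operators $(\mathbf I+\mathbf E)\boldsymbol\Gamma_0(\mathbf I+\mathbf E)^*$ with operator norm $\|\mathbf E\|\le\eta$. There is $c=c(C_0,\eta)>0$ such that, under replacement contamination, every estimator satisfies*
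$$\sup\ \mathbb P\left(|\theta^*-\theta_i|\ge c\Big(\frac1N+\frac\epsilon{\sqrt N}\Big)\right)\ge\frac14 .$$

Condition (5) holds if $\lambda_j\asymp j^{-a}$ with $a>3/2$, and so for Brownian motion. The eigenvalues of every operator in this neighbourhood lie between $(1-\eta)^2\lambda_j$ and $(1+\eta)^2\lambda_j$.

## 6 Elliptical populations

An elliptical element with dispersion of infinite rank is a scale mixture of Gaussian elements (Boente *et al.*, 2014). We therefore take $Y=RZ$ in (2). Here $Z$ is centred Gaussian with unknown covariance $\boldsymbol\Gamma$ of infinite rank, and $R>0$ is independent of $Z$. No moments of $R$ are assumed.

Let $F$ be the law of $\log R^2$, and $F_t$ its translate by $t$. Define
$$b_F(\epsilon)=\sup\Big\{t\ge0:\ d_{\rm TV}(F,F_t)\le\frac\epsilon{1-\epsilon}\Big\}.$$

**Theorem 6.1.** *Let $F$ and $\epsilon<1/2$ be fixed and known. Assume **C0** and gross-error contamination, and take suprema over the $\mu_i$, $\rho_i$, $Q_i$ and $\boldsymbol\Gamma$.*

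*a) There is an estimator such that $\sup\mathbb P(|\theta^*-\theta_i|>b)\to0$ for every $b>b_F(\epsilon)$.*

*b) For every $b<b_F(\epsilon)$, every $N$ and every estimator, $\sup\mathbb P(|\theta^*-\theta_i|>b)\ge1/2$.*

Thus the minimax asymptotic bias is exactly $b_F(\epsilon)$, which depends only on the radial law. It is positive for every $\epsilon>0$ if $F$ has a density, as for Student processes. If $F$ has an atom of mass $w>1/2$, then $d_{\rm TV}(F,F_t)\ge2w-1$ for $t\ne0$. The bias is then zero whenever $\epsilon/(1-\epsilon)<2w-1$.

## 7 Concluding remarks

For Gaussian curves, both terms of the usual robust rate $N^{-1/2}+\epsilon$ improve by a factor $\sqrt N$, and no further improvement is possible. The gain uses proportionality on about $N$ coordinates. If proportionality can be trusted on only $p$ coordinates, for instance because of measurement noise, the theorems give a factor $\sqrt p$. By Proposition 2.1, estimators that remain consistent for $\lambda_{i,1}/\lambda_{1,1}$ throughout the FCPC model cannot share this gain.

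Direct computation of (4) takes exponential time, and its analysis uses normality. We do not know whether (1) can be attained in polynomial time under replacement contamination. The constants have not been optimized, and finite-sample performance has not been studied.

## A Appendix A: Preliminary results

Below, $C$ denotes a constant that may change from line to line. It depends only on the parameters allowed in the statement being proved. Put $v(F)=(\int x^2\,dF)^{1/2}$.

**Lemma A.1.** *Let $0<\beta'<\beta$. With $C=C(\beta,\beta')$:*

*a) $|T(F)|\le C\,v(F)$.*

*b) If $\|F-G\|_\infty\le d\le\beta'$, then $|T(G)-T(F)|\le C\,d\,v(F)$.*

*c) For lists of length $n$, $|T_j\,a_j-T_j\,b_j|\le Cn^{-1}\sum_j|a_j-b_j|$.*

*Proof.* Part a) is the Cauchy–Schwarz inequality. Part c) holds because sorting does not increase $\ell^1$ distances.

For b), we have $F^{-1}(u-d)\le G^{-1}(u)\le F^{-1}(u+d)$. Shifting the range of integration by $d$ changes the integral by two integrals over intervals of length $d$. Both lie in $[\beta-\beta',1-\beta+\beta']$, where $|F^{-1}|\le v(F)/\sqrt{\beta-\beta'}$ by Markov's inequality. □

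Bounds of the next type are known; see Chafaï and Tikhomirov (2018). We include a short proof, whose second step follows the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma A.2.** *Let $\mathbf z_1,\dots,\mathbf z_t$ be i.i.d. in $\mathbb R^d$, where $t\ge(1+\gamma)d$ and $\gamma>0$. Suppose that $\mathbb E\mathbf z\mathbf z^{\rm T}=\mathbf I$ and that $\operatorname{var}(\mathbf z^{\rm T}\mathbf B\mathbf z)\le K\operatorname{tr}\mathbf B^2$ for symmetric $\mathbf B$. For each $\delta>0$ there are $\kappa>0$ and $d_0$, depending only on $\gamma,K,\delta$, such that for $d\ge d_0$,*
$$\mathbb P\Big(\sum_j\mathbf z_j\mathbf z_j^{\rm T}\succeq\kappa d\,\mathbf I\Big)\ge1-\delta .$$

*Proof.* Fix $0<\eta<1$. Put $u=\eta^2d/4$, $\mathbf S=\sum_{j\le d}\mathbf z_j\mathbf z_j^{\rm T}$ and $\mathbf G=(\mathbf S+u\mathbf I)^{-1}$. Let $\mathbf G_j$ be the same inverse with $\mathbf z_j$ omitted, and let $a_j=\mathbf z_j^{\rm T}\mathbf G_j\mathbf z_j$. The Sherman–Morrison formula gives
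$$u\operatorname{tr}\mathbf G=d-\operatorname{tr}(\mathbf G\mathbf S)=\sum_{j\le d}(1+a_j)^{-1}.$$

Call $j$ bad if $u\operatorname{tr}\mathbf G_j\ge\eta d$ and $a_j<\operatorname{tr}\mathbf G_j/2$. Since $\operatorname{tr}\mathbf G_j^2\le\operatorname{tr}\mathbf G_j/u$, Chebyshev's inequality shows that $j$ is bad with probability at most $4K/(\eta d)$.

Suppose that $u\operatorname{tr}\mathbf G>\eta d$. As $\mathbf G_j\succeq\mathbf G$, every index that is not bad has $a_j\ge2/\eta$. Hence at least $\eta d/2$ indices are bad. By Markov's inequality,
$$\mathbb P(u\operatorname{tr}\mathbf G>\eta d)\le8K/(\eta^2d).$$

Now condition on $\mathbf z_1,\dots,\mathbf z_d$ with $u\operatorname{tr}\mathbf G\le\eta d$, and put $t'=t-d\ge\gamma d$. Let $\mathcal V$ be the set of unit vectors with $\mathbf v^{\rm T}\mathbf S\mathbf v\le u$. These satisfy $\mathbf v^{\rm T}\mathbf G^{-1}\mathbf v\le2u$. With independent random signs $\varepsilon_j$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
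$$\mathbb E\sup_{\mathcal V}\Big|\sum_{j>d}\big(|\mathbf v^{\rm T}\mathbf z_j|-\mathbb E|\mathbf v^{\rm T}\mathbf z|\big)\Big|\le4\,\mathbb E\sup_{\mathcal V}\Big|\mathbf v^{\rm T}\sum_{j>d}\varepsilon_j\mathbf z_j\Big|\le4\sqrt{2ut'\operatorname{tr}\mathbf G}\le4t'\sqrt{2\eta/\gamma}.$$

Since $\mathbb E(\mathbf v^{\rm T}\mathbf z)^4\le K+1$, Hölder's inequality gives $\mathbb E|\mathbf v^{\rm T}\mathbf z|\ge b=(K+1)^{-1/2}$. Choose $\eta$ so that $8\sqrt{2\eta/\gamma}/b\le\delta/2$. With conditional probability at least $1-\delta/2$, every $\mathbf v\in\mathcal V$ has $\sum_{j>d}|\mathbf v^{\rm T}\mathbf z_j|\ge bt'/2$, and so $\sum_{j>d}(\mathbf v^{\rm T}\mathbf z_j)^2\ge b^2t'/4$. Unit vectors outside $\mathcal V$ have $\mathbf v^{\rm T}\mathbf S\mathbf v>u$. The result follows with $\kappa=\min(\eta^2,b^2\gamma)/4$. □

**Lemma A.3.** *Let $x$ be a sample of size $n$ from $N(\mathbf 0,\mathbf I_p)$, with $p\le h/2$. For $n\ge n_0(\beta)$, we have $\mathbb P(\operatorname{osc}(x)>C/\sqrt p)\le2e^{-n}$, where $C=C(\beta)$.*

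*Proof.* By Bartlett's decomposition, $p\Delta(S)$ is a sum of $p$ independent variables $\log\chi^2_\nu$, each with $\nu\ge h/2\ge4$. The second derivative at $s$ of the cumulant generating function of $\log\chi^2_\nu$ is the trigamma function at $\nu/2+s$. It is at most $16/h$ for $|s|\le h/8$. For these $s$,
$$\log\mathbb E\,e^{sp(\Delta(S)-\mathbb E\Delta(S))}\le8ps^2/h .$$
Taking $s=\pm h/(8\sqrt p)$ gives
$$\mathbb P\big(|\Delta(S)-\mathbb E\Delta(S)|>w/\sqrt p\big)\le2e^{-(w-1)h/8}.$$
The mean does not depend on $S$, there are at most $2^n$ sets $S$, and $h\asymp n$. A union bound with a large constant $w$ completes the proof. □

## B Appendix B: Proofs

**Proof of Proposition 2.1.** The density of $N(0,\sigma^2/(1-\epsilon)^2)$ is everywhere at least $1-\epsilon$ times that of $N(0,\sigma^2)$. Let $P_i$ be the clean law of population $i$. The Gaussian law obtained by multiplying $\lambda_{i,1}$ by $(1-\epsilon)^{-2}$ therefore has the form $(1-\epsilon)P_i+\epsilon Q_i$. Leave the other populations unchanged. The resulting laws follow a Gaussian FCPC model with strictly decreasing eigenvalues, in which the estimated ratio is $\rho_i/(1-\epsilon)^2$. □

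**Proof of Lemma 4.1.** Put $\beta'=(\epsilon_0+\beta)/2$. With probability tending to one as $p\to\infty$, the number $m$ of outliers in $S_0$ is at most $2\beta'p$. Condition on their positions.

Let $\mathbf W_1=\boldsymbol\Sigma^{-1/2}\mathbf W(S_0)\boldsymbol\Sigma^{-1/2}$, and let $\mathbf W_0$ be the centred scatter matrix of the clean standardized training vectors $\mathbf y_j$. Adding an observation increases a centred scatter matrix by a positive semidefinite matrix of rank at most one. So $\mathbf W_1-\mathbf W_0\succeq0$ has rank at most $m$.

The vectors $(\mathbf y_j^{\rm T},1)^{\rm T}$ satisfy the moment conditions of Lemma A.2 with constant $2K$. For large $p$, their number is at least $(1+\gamma)(p+1)$, where $\gamma=(1-2\beta')/2$. With probability at least $1-\delta/3$, therefore,
$$\mathbf v^{\rm T}\mathbf W_0\mathbf v=\min_c\sum_j(\mathbf v^{\rm T}\mathbf y_j+c)^2\ge\kappa p\,|\mathbf v|^2\quad\text{for all }\mathbf v .$$
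On this event, $\mathbf B=\mathbf W_1^{-1}$ and $\operatorname{tr}\mathbf B^2\le1/(\kappa^2p)$.

Take orthonormal vectors $\mathbf v_1,\dots,\mathbf v_{p-m}$ in the kernel of $\mathbf W_1-\mathbf W_0$. Two applications of the Cauchy–Schwarz inequality give
$$\operatorname{tr}\mathbf B\ge\sum_a\frac1{\mathbf v_a^{\rm T}\mathbf W_0\mathbf v_a}\ge\frac{(p-m)^2}{\operatorname{tr}\mathbf W_0}.$$
Since $\mathbb E\operatorname{tr}\mathbf W_0\le2p^2$, the right side is at least $(1-2\beta')^2\delta/6$ with probability at least $1-\delta/3$. □

**Proof of Theorem 4.1.** Condition on a training set for which the bound of Lemma 4.1 holds. The other observations are independent of it. Define
$$\psi(\mathbf y,\mathbf y')=\frac{(\mathbf y-\mathbf y')^{\rm T}\mathbf B(\mathbf y-\mathbf y')}{2\operatorname{tr}\mathbf B}-1 .$$
For independent copies $\mathbf y,\mathbf y'$, we have $\mathbb E\psi=0$, and **C2** gives
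$$\mathbb E\psi^2\le\frac{(2K+4)\operatorname{tr}\mathbf B^2}{4(\operatorname{tr}\mathbf B)^2}\le\frac Cp .$$

Let $F_{\mathbf y}$ be the distribution function of $\psi(\mathbf y,\mathbf y')$ for fixed $\mathbf y$, and put $g(\mathbf y)=T(F_{\mathbf y})$. Let $H$ be the distribution function of $g(\mathbf y)$, and put $t_0=T(H)$. By Lemma A.1a),
$$\mathbb E\,v(F_{\mathbf y})+v(H)+|t_0|\le C/\sqrt p.\tag{B.1}$$
The number $t_0$ is the same for all populations, so it will cancel in (3).

Fix a population $i\ge1$, with $n\ge\tau N/2$ observations outside the training set. Let $\mathbf y_1,\dots,\mathbf y_n$ be their standardized values before contamination. Let $O$ be the set of replaced indices and $\widehat\epsilon=|O|/n$. Put
$$\psi_{jl}=\frac{(\mathbf x_{i,j}-\mathbf x_{i,l})^{\rm T}\mathbf A(\mathbf x_{i,j}-\mathbf x_{i,l})}{2\rho_i\operatorname{tr}\mathbf B}-1,\qquad\widehat g_j=T_l\,\psi_{jl}.$$
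Then $\psi_{jl}=\psi(\mathbf y_j,\mathbf y_l)$ for $j,l\notin O$.

Let $D_j$ be the supremum distance between $F_{\mathbf y_j}$ and the empirical distribution function of $(\psi(\mathbf y_j,\mathbf y_l))_{l\le n}$. Let $D_0$ be the corresponding distance for $H$ and $(g(\mathbf y_j))_{j\le n}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$\mathbb P(D_j>s+1/n\mid\mathbf y_j)\le2e^{-2(n-1)s^2},\qquad\mathbb P(D_0>s)\le2e^{-2ns^2}.$$
Thus $\mathbb E(D_j\mid\mathbf y_j)$ and $\mathbb ED_0$ are at most $C/\sqrt n$. Also, with $\beta'=(\epsilon_0+\beta)/2$, the event $\widehat\epsilon+\max_{j\ge0}D_j\le\beta'$ has probability tending to one, uniformly.

On that event, Lemma A.1b) gives
$$|\widehat g_j-g(\mathbf y_j)|\le C(\widehat\epsilon+D_j)\,v(F_{\mathbf y_j}),\qquad j\notin O .$$
Replace $\widehat g_j$ by $g(\mathbf y_j)$ for these $j$. The empirical distribution function of the new list is within $\widehat\epsilon+D_0$ of $H$. By Lemma A.1b) and c), the difference $r_i=T_j\,\widehat g_j-t_0$ satisfies
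$$|r_i|\le\frac Cn\sum_j(\widehat\epsilon+D_j)\,v(F_{\mathbf y_j})+C(\widehat\epsilon+D_0)\,v(H).$$

The set $O$ is independent of the $\mathbf y_j$. By (B.1), the right side therefore has expectation at most $C(\epsilon+N^{-1/2})/\sqrt p$. Markov's inequality bounds $|r_i|$ and $|r_1|$ by a multiple of this quantity, with the required probability.

For $p\ge p_0$, the numbers $|t_0|$, $|r_i|$ and $|r_1|$ are then at most $1/4$. Since $s_i^2=2\rho_i(\operatorname{tr}\mathbf B)(1+t_0+r_i)$, we obtain $|\widehat\theta_i-\theta_i|\le2|r_i-r_1|$. □

**Proof of Lemma 4.2.** A set $J$ attaining $V_j(x')$ contains $j-d$ unchanged indices. Restricting the minimum to subsets of these indices can only increase it. This argument, and the same one with $x$ and $x'$ exchanged, give
$$V_{j+d}(x)\le V_j(x')\le V_{j-d}(x),\qquad h+m_0\le j\le n-m_0 .$$
The sum $\sum_j\{V_{j-d}(x)-V_j(x)\}$ splits into $d$ telescoping sums, each at most $\operatorname{osc}(x)$. The same holds for $\sum_j\{V_j(x)-V_{j+d}(x)\}$. Divide by $M$. □

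**Proof of Theorem 4.2.** A nonsingular affine map $\mathbf x\mapsto\boldsymbol\mu+\mathbf U\mathbf x$ adds $p^{-1}\log\det\mathbf U\mathbf U^{\rm T}$ to $L$. Hence $L(x_i)-\theta_i-p^{-1}\log\det\boldsymbol\Sigma$ is the value of $L$ at a contaminated standard normal sample. The term in $\boldsymbol\Sigma$ cancels in (4), so it suffices to study one standard normal sample $x$ of size $n\ge\tau N$.

For any product probability and any event $\mathcal A$, the Hamming distance satisfies
$$\mathbb P\big(d_H(x,\mathcal A)\ge s\big)\le e^{-s^2/n}/\mathbb P(\mathcal A)$$
(Talagrand, 1995, Proposition 2.1.1). Apply this to $\{L\le a_{n,p}\}$ and $\{L\ge a_{n,p}\}$, with $s=\sqrt{nu}\le m_0$. Together with Lemma A.3, it shows that with probability at least $1-6e^{-u}$, the sample $x$ is within distance $s$ of both sets and $\operatorname{osc}(x)\le C/\sqrt p$.

Since $M\asymp n$, Lemma 4.2 gives on this event
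$$|L(x)-a_{n,p}|\le C\sqrt{\frac u{np}},\qquad|L(x')-L(x)|\le\frac{C\epsilon}{\sqrt p},$$
for every $x'$ obtained by at most $\epsilon n$ replacements. Apply these bounds to samples $1$ and $i$. □

The next two proofs use Le Cam's two-point argument. Suppose that the data laws under $\theta_i=0$ and $\theta_i=t$, averaged over a prior on $\boldsymbol\Gamma$, are within $d$ in total variation. Then under one of them, any given estimator errs by at least $t/2$ with probability at least $(1-d)/2$. All other populations have constant $1$ and are left uncontaminated.

**Proof of Theorem 5.1.** Put $p=\min(r,N)$ and $t=\max(N^{-1/2},\epsilon)/(4\sqrt p)$. First take observations in $\mathbb R^p$, with population $i$ distributed as $G_0=N(\mathbf 0,\mathbf I)$ or $G_1=N(\mathbf 0,e^t\mathbf I)$. We have ${\rm KL}(G_0,G_1)\le pt^2/4$.

If $\epsilon\le N^{-1/2}$, use no contamination. By Pinsker's inequality, the two joint laws are within $1/8$.

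If $\epsilon>N^{-1/2}$, then $d=d_{\rm TV}(G_0,G_1)\le\epsilon/8$. For gross errors, the law $(G_0\vee G_1)/(1+d)$ dominates both $(1-\epsilon)G_0$ and $(1-\epsilon)G_1$. It therefore lies in both neighbourhoods.

For replacements, couple each observation from $G_0$ maximally with one from $G_1$. The adversary turns the first sample into the second, unless this needs more than $\epsilon n_i$ changes. By Markov's inequality, the exception has probability at most $1/8$.

In every case, the two laws of the observed $p\times N$ matrix $\mathbf M$ are within $1/8$. This proves the theorem for $r\le N$.

Now let $r>N$, so that $\mathbf M$ is square and almost surely invertible. For integers $N<j\le r$, draw independent $\mathbf g_j\sim N(\mathbf 0,\mathbf I_N)$, shared by all the curves. Fix an orthonormal basis of $\mathcal H$. Extend a clean vector $\mathbf x$ from a population with constant $\rho$ by the coordinates
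$$2^{-j}\big(\mathbf g_j^{\rm T}\mathbf x+\eta\,2^{-j}\rho^{1/2}z_j\big),$$
where the $z_j$ are fresh standard normal variables and $\eta>0$. Given the $\mathbf g_j$, these curves follow a Gaussian proportional model of rank $r$. Extend outliers by the same formula with $z_j=0$.

Row $j$ of the data is then
$$2^{-j}\big(\mathbf g_j+\eta\,2^{-j}\mathbf M^{-\rm T}\boldsymbol\zeta_j\big)^{\rm T}\mathbf M,$$
where $\boldsymbol\zeta_j$ collects the terms $\rho^{1/2}z_j$. Given $\mathbf M$ and the $\boldsymbol\zeta_j$, the standard Gaussian sequence $(\mathbf g_j)$ is shifted by $\eta$ times an almost surely square-summable sequence.

By dominated convergence, the averaged data law therefore converges in total variation, as $\eta\to0$, to its value at $\eta=0$. At $\eta=0$ the data are a function of $\mathbf M$ and the independent $\mathbf g_j$. So for small $\eta$ the two averaged laws are within $1/4$, which suffices. □

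**Proof of Theorem 5.2.** Let $\phi_j$ be the eigenfunctions of $\boldsymbol\Gamma_0$. Put $p=4N$ and $s_j^2=\lambda_j^{2/3}\lambda_p^{1/3}$ for $j>p$. With independent standard normal $g_{jl}$, take
$$\mathbf E=\frac\kappa{\sqrt p}\sum_{j>p}\sum_{l\le p}\frac{s_j\,g_{jl}}{\sqrt{\lambda_l}}\,\phi_j\otimes\phi_l,$$
where $(\phi_j\otimes\phi_l)w=\langle\phi_l,w\rangle\phi_j$.

Chevet's inequality gives $\mathbb E\|(s_jg_{jl})\|\le C(\|s\|_2+\sqrt p\,\|s\|_\infty)$. By (5), it follows that $\mathbb E\|\mathbf E\|\le C\kappa$. Fix $\kappa=\kappa(C_0,\eta)$ so that $\mathbb P(\|\mathbf E\|>\eta)\le1/8$.

For $\mathbf d\in[0,1]^N$, let $\bar P_{\mathbf d}$ be the law, averaged over $\mathbf E$, of $N$ independent centred Gaussian curves with covariances $e^{d_l}(\mathbf I+\mathbf E)\boldsymbol\Gamma_0(\mathbf I+\mathbf E)^*$. We claim that
$${\rm KL}(\bar P_{\mathbf d},\bar P_{\mathbf d'})\le CN|\mathbf d-\mathbf d'|^2.\tag{B.2}$$

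Put $\mathbf D=\operatorname{diag}(e^{d_l})$. The first $p$ standardized coordinates form a matrix $\mathbf M$ with independent $N(\mathbf 0,\mathbf D)$ rows. They contribute at most $Cp|\mathbf d-\mathbf d'|^2$ to the divergence. Given $\mathbf M$, the other rows are independent centred Gaussian vectors with covariances
$$\mathbf V_j=\lambda_j\mathbf D+\kappa^2s_j^2\,\mathbf S,\qquad\mathbf S=\mathbf M^{\rm T}\mathbf M/p .$$
Since $e^{-1}\mathbf V_j\preceq\mathbf V_j'\preceq e\mathbf V_j$, row $j$ has conditional divergence at most
$$C\lambda_j^2\operatorname{tr}\big[\{\mathbf V_j^{-1}(\mathbf D-\mathbf D')\}^2\big]\le C\lambda_j^2s_j^{-4}\operatorname{tr}\big[\{\mathbf S^{-1}(\mathbf D-\mathbf D')\}^2\big].$$
Here we used that $\operatorname{tr}(\mathbf P\mathbf H\mathbf P\mathbf H)$ is increasing in $\mathbf P\succeq0$ for symmetric $\mathbf H$.

Write $\mathbf S=\mathbf D^{1/2}\mathbf S_0\mathbf D^{1/2}$. The last trace is at most $\operatorname{tr}\{(\mathbf I-\mathbf D^{-1}\mathbf D')^2\mathbf S_0^{-2}\}$. The inverse Wishart moment formula gives
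$$\mathbb E\,\mathbf S_0^{-2}=\frac{p^2(p-1)}{(p-N)(p-N-1)(p-N-3)}\,\mathbf I\preceq C\,\mathbf I .$$
Finally, $\sum_{j>p}\lambda_j^2s_j^{-4}\le C_0p$ by (5). The chain rule now proves (B.2).

Let $\mathbf d'$ equal $t$ on sample $i$ and zero elsewhere. If $\epsilon\le N^{-1/2}$, take $t=c/N$ with $c$ small. Then $d_{\rm TV}(\bar P_{\mathbf 0},\bar P_{\mathbf d'})\le1/8$.

Otherwise take $t=c\epsilon/\sqrt N$, and pass from $\mathbf 0$ to $\mathbf d'$ one coordinate at a time. By (B.2), consecutive laws are within $\epsilon/8$. They also have the same marginal on the other $N-1$ curves. A conditional maximal coupling therefore changes only the current curve, with probability at most $\epsilon/8$.

Composing these couplings turns $\bar P_{\mathbf 0}$ into $\bar P_{\mathbf d'}$ with at most $\epsilon n_i/8$ expected changes. The adversary applies this transformation whenever it needs at most $\epsilon n_i$ changes. The observed laws are again within $1/8$.

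In both cases, the averaged error probability is at least $7/16$ under one hypothesis. Discarding the event $\|\mathbf E\|>\eta$ costs at most $1/8$. □

**Proof of Theorem 6.1.** a) Take $p=\lfloor n_1/4\rfloor$, draw the $e_a$ as in Remark 4.1, and form $\mathbf A$ as in Section 3.1. The standardized clean vectors are $R_j\mathbf z_j$, with $\mathbf z_j\sim N(\mathbf 0,\mathbf I_p)$. Call an observation regular if it is clean and $1/R_0\le R_j\le R_0$. Fix $R_0$ so that this has probability greater than $1/2$.

The proof of Lemma 4.1 applies, with irregular observations treated as outliers. Indeed, given the $R_j$, we have $\mathbb E\operatorname{tr}\mathbf W_0\le2R_0^2p^2$ and
$$\mathbf v^{\rm T}\mathbf W_0\mathbf v\ge R_0^{-2}\min_c\sum_{j\text{ regular}}(\mathbf v^{\rm T}\mathbf z_j+c/R_j)^2 .$$
The minimum is the quadratic form of a standard Wishart matrix with one degree of freedom fewer than the number of terms. Lemma A.2 bounds it from below. Thus $\operatorname{tr}\mathbf B^2/(\operatorname{tr}\mathbf B)^2=O_{\mathbb P}(1/N)$.

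Bernstein's inequality for Gaussian quadratic forms, and a union bound over the observations outside the training set, now give
$$\zeta=\max_{j,l}\Big|\frac{\mathbf z_j^{\rm T}\mathbf B\mathbf z_l}{\operatorname{tr}\mathbf B}-\mathbb 1_{\{j=l\}}\Big|=o_{\mathbb P}(1).$$
These bounds, and those below, are uniform in the unknown parameters and in the $Q_i$.

Within sample $i$, outside the training set, define
$$u_j=\operatorname{med}_l\operatorname{med}_m\,(\mathbf x_{i,j}-\mathbf x_{i,l})^{\rm T}\mathbf A(\mathbf x_{i,j}-\mathbf x_{i,m}).$$
Put $t_i=\log(\rho_i\operatorname{tr}\mathbf B)$. Suppose that $j$ is clean, that $l$ and $m$ are regular, and that the three indices are distinct. Then $e^{-t_i}$ times the bilinear form is within $\zeta(R_j+R_0)^2$ of $R_j^2$.

With probability tending to one, the regular indices form a strict majority even after two are removed. In that case,
$$|e^{-t_i}u_j-R_j^2|\le\zeta(R_j+R_0)^2\quad\text{for every clean }j.$$

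Let $\widehat H_i$ be the empirical law of the $\log u_j$, with undefined logarithms set to zero. Let $\mathcal M_t$ be the set of all laws $(1-\epsilon)F_t+\epsilon Q$. The last display and the law of large numbers give $d_{\rm PR}(\widehat H_i,\mathcal M_{t_i})=o_{\mathbb P}(1)$. So there is a deterministic sequence $\eta_N\to0$, depending only on $F,\epsilon,\tau$, such that
$$I_i=\{t:\ d_{\rm PR}(\widehat H_i,\mathcal M_t)<\eta_N\}$$
contains $t_i$ with probability tending to one.

Let $\widehat t_i=(\inf I_i+\sup I_i)/2$ and $\theta^*=\widehat t_i-\widehat t_1$. The diameters of $I_i$ and $I_1$ are at most
$$b_N=\sup\{t\ge0:\ d_{\rm PR}(\mathcal M_0,\mathcal M_t)\le2\eta_N\},$$
where the distance between sets is the infimum over pairs. Since $t_i-t_1=\theta_i$, we have $|\theta^*-\theta_i|\le b_N$ with probability tending to one.

It remains to show that $\limsup b_N\le b_F(\epsilon)$. Suppose that $H_N\in\mathcal M_0$, $H_N'\in\mathcal M_{w_N}$ and $d_{\rm PR}(H_N,H_N')\to0$. The $w_N$ are bounded, since $1-\epsilon>1/2$. Along a subsequence, $w_N\to t$ and both laws converge vaguely to the same measure, of mass at most one.

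This measure dominates both $(1-\epsilon)F$ and $(1-\epsilon)F_t$. Hence $(1-\epsilon)\{1+d_{\rm TV}(F,F_t)\}\le1$, which gives $t\le b_F(\epsilon)$.

b) Choose $t>b$ with $d=d_{\rm TV}(F,F_t)\le\epsilon/(1-\epsilon)$. The law $H=(F\vee F_t)/(1+d)$ belongs to $\mathcal M_0\cap\mathcal M_t$. Give every population the law of $e^{U/2}Z$, where $U\sim H$ is independent of $Z$.

This is a contaminated version of the model in which populations $1$ and $i$ have dispersions $\boldsymbol\Gamma$ and $e^t\boldsymbol\Gamma$. It is also a contaminated version of the model in which these two are exchanged. The same data law thus corresponds to $\theta_i=t$ and to $\theta_i=-t$. Under one of them, the error is at least $t$ with probability at least $1/2$. □

## References

[1] Abdalla, P. and Zhivotovskiy, N. (2026). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. *J. Eur. Math. Soc.*, **28**, 1809–1847.

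[2] Asi, H. and Duchi, J. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.

[3] Bali, J. L. and Boente, G. (2017). Robust estimators under a functional common principal components model. *Comput. Statist. Data Anal.*, **113**, 424–440.

[4] Boente, G. and Orellana, L. (2004). Robust plug-in estimators in proportional scatter models. *J. Statist. Plann. Inference*, **122**, 95–110.

[5] Boente, G., Rodriguez, D. and Sued, M. (2010). Inference under functional proportional and common principal components models. *J. Multivar. Anal.*, **101**, 464–475.

[6] Boente, G., Salibián-Barrera, M. and Tyler, D. E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *J. Multivar. Anal.*, **131**, 254–264.

[7] Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivar. Anal.*, **137**, 161–172.

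[8] Chafaï, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. *Probab. Theory Related Fields*, **170**, 847–889.

[9] Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.*, **46**, 1932–1960.

[10] Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.*, **48**, 742–864.

[11] Fang, J., Dong, W. and Yi, K. (2022). Shifted inverse: a general mechanism for monotonic functions under user differential privacy. In *Proc. ACM Conference on Computer and Communications Security*.

[12] Flury, B. (1986). Proportionality of $k$ covariance matrices. *Statist. Probab. Lett.*, **4**, 29–33.

[13] Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.*, **35**, 73–101.

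[14] Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 12991–13008.

[15] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

[16] Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In *Mathematical Statistics and Applications*, Vol. B. Dordrecht: Reidel, 283–297.

[17] Rousseeuw, P. J. and Croux, C. (1993). Alternatives to the median absolute deviation. *J. Amer. Statist. Assoc.*, **88**, 1273–1283.

[18] Steinhardt, J., Charikar, M. and Valiant, G. (2018). Resilience: a criterion for learning in the presence of arbitrary outliers. In *Proc. Innovations in Theoretical Computer Science*.

[19] Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, **81**, 73–205.
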